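# Stable but Not Optimal: Short Cycles and Optimal Transport between Random Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation solvers for optimal transport, such as SWAP, improve an assignment until no short cycle of exchanges lowers its cost. We prove that this stopping condition is statistically inconsistent. Fix a dimension $d\ge2$, a cycle length $m$, and any two piecewise Hölder densities with finite second moments. Almost surely, all large independent samples admit an assignment that has no decreasing cycle of length at most $m$, yet whose mean quadratic cost exceeds the optimum by a constant. Consequently, stability under cycles of length $m_N$ guarantees a vanishing gap if and only if $m_N\to\infty$. The proof tilts the cost, removes the tilt near every microscopic near-tie, and establishes regularity of the resulting optimal matching. We also show that pairwise stability is exact for planted Brenier maps up to sample sizes exponential in $d$. For the identity map, the sharp exponential threshold is $N=(3/2)^{2d/5}$.

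## 1 Introduction

Optimal transport (OT) compares two distributions through the cheapest rearrangement of one into the other. For two samples of equal size it is an assignment problem. When the samples are too large for a dense solver, a natural alternative is to keep one permutation in memory and improve it by local exchanges.

The SWAP solver of Jiang, Liu, Qiu and Yu [1] applies this strategy to a million points. Its authors introduce a hierarchy of cycle-stability conditions, prove convergence to the first level, and observe nearly optimal costs. Their analysis leaves open whether stability itself explains this accuracy on sampled data.

Let $X=\{x_i\}_{i=1}^N$ and $Y=\{y_j\}_{j=1}^N$ be point clouds in $\mathbb R^d$, and put
$$
\mathcal C(\sigma)=\frac1N\sum_{i=1}^N|x_i-y_{\sigma(i)}|^2,\qquad \sigma\in S_N .
$$
As in [1], $\Omega_m$ is the set of *$m$-cycle stable* permutations, whose cost cannot be lowered by cyclically exchanging at most $m$ targets. Thus $\Omega_N$ is the set of optimal permutations. The accuracy guaranteed by $m$-cycle stability is
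$$
G_{N,m}=\max_{\sigma\in\Omega_m}\mathcal C(\sigma)-\min_{\sigma\in S_N}\mathcal C(\sigma).
$$

Artificial point sets with a positive gap are easy to build. Independent samples are much more constrained. Their microscopic geometries are unrelated, and every short cycle, including those in rare irregular regions, must have the correct sign. Repairing one cycle creates others, and these repairs might conceivably drive every matching to the Brenier map. We show that they do not. Our contributions are the following.

- **Inconsistency for every pair of regular densities.** For all $d,m\ge2$, almost surely $\liminf_N G_{N,m}>0$. Moreover, stable permutations asymptotically solve the transport problem for any small, smooth, local perturbation of the cost (Theorem 2).
- **An exact consistency criterion.** We have $G_{N,m_N}\to0$ if and only if $m_N\to\infty$ (Corollary 1).
- **Exactness in high dimension.** In planted Gaussian models, such as the accuracy benchmark of [1], $\Omega_2=\Omega_N$ with high probability until $N$ is exponential in $d$. We find the sharp exponent for the identity map (Theorem 3).

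Section 2 discusses earlier work. Section 3 constructs a modified cost, and Section 4 uses it to prove the main results. Section 5 concludes. The longer proofs are in Appendix A.

## 2 Related Work

**Exchange-Based Solvers.** Pairwise descent underlies Puccetti's swapping algorithm [3], the collision dynamics of Sadr and Gorji [4], and SWAP. In [1], pairwise stability is shown to imply optimality in dimension one and under Monge-type or circulation conditions on the cost matrix.

**Finite-Order Cyclic Monotonicity.** Rotation by $\pi/m$ is $m$-cyclically monotone without being a gradient, an example going back to Asplund [5]. Chambolle and Hertrich [6] prove that limits of minibatch reflow are monotone of finite order, and recall this example for Gaussian marginals. Sampling pairs from such a coupling makes $Y$ an exact rotated copy of $X$. It gives no stable matching between independent samples.

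**Random Matchings and Multiscale Methods.** Work on random matchings, beginning with [7], mostly concerns global optimizers. Our regularity argument follows the harmonic approximation strategy of Goldman, Huesmann and Otto [8], [9], extended to general costs in [10]. We prove the version we need, because our cost varies on all scales. Lemma 1 adapts the use of monotonicity to exclude long edges in [11]–[13]. Our hierarchy of rare regions is in the style of Gács [14], with conditional probabilities used as by Basu and Sly [15]. The Gaussian cycle computation for Theorem 3 resembles those used for planted matchings in [16].

## 3 Tilting and Flattening the Cost

Write $z=(x,y)$ and $\|z\|=\max(|x|,|y|)$. Closed balls are denoted by $B(x,R)$, and $\mathbf B(z,R)=B(x,R)\times B(y,R)$. We identify a permutation with its graph $\Gamma\subset X\times Y$. For distinct $z_1,\dots,z_q\in\Gamma$, put
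$$
\Lambda=\sum_{i=1}^q x_i\cdot(y_i-y_{i+1}),\qquad y_{q+1}=y_1 .
$$
Reassigning each $x_i$ to $y_{i+1}$ changes the total cost by $2\Lambda$. Hence $m$-cycle stability means that $\Lambda\ge0$ whenever $q\le m$.

For a function $a(x,y)$, let
$$
[a](x,x';y,y')=a(x,y)-a(x,y')-a(x',y)+a(x',y').
$$
Let $H_a$ be its matrix of mixed second derivatives, so that $H_a=M$ when $a=Mx\cdot y$. Then $|[a]|\le\|H_a\|_\infty|x-x'||y-y'|$.

### 3.1 Basic idea

Choose the matching that maximizes $\sum_\Gamma(x\cdot y+a(x,y))$ for a small *tilt* $a$. A rotational tilt moves this matching macroscopically away from the optimum.

If the matching is regular, a short cycle of large diameter loses too much for the tilt to affect its sign. For a cycle of small diameter, the tilt matters only when $\Lambda$ is nearly zero. Such near-ties are rare, but a large sample contains many of them. We therefore modify the tilt so that $H_a=0$ around all of them. The main difficulty is to do this at unboundedly many scales without losing regularity.

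### 3.2 Sparse obstacles

We work in units where the points have density close to one. Let $X,Y$ be independent i.i.d. samples of size $N$, with intensities $f,g$, meaning $N$ times the densities. Assume that on $B(0,10n)$,
$$
|f-1|\le\kappa_0\le\tfrac12,\qquad |f(x)-f(x')|\le\kappa_0\Big(\frac{|x-x'|}{n}\Big)^{\alpha},\qquad \int_{B(0,10n)}f\le\frac N2, \tag{1}
$$
and likewise for $g$. The scale $n$ is large in terms of all fixed parameters. Constants $C$ depend only on $d$ and $\alpha$ unless indicated.

Given an integer $L_0$, large in terms of $d$, define
$$
\ell_k=\lceil L_k^{1/100}\rceil,\qquad L_{k+1}=\ell_k^{10}L_k\le L_k^{1.2}.
$$
Let $K$ be the largest index with $L_K\le\sqrt n$, so that $L_K\ge n^{0.4}$.

An *obstacle* is a subset of $\mathbb R^{2d}$ of one of three types: a point $\{z_c\}$, a source slab $\{x_c\}\times\mathbb R^d$, or a target slab $\mathbb R^d\times\{y_c\}$. Distances to obstacles are Euclidean.

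**Proposition 1 (Sparse obstacles).** *There is $\tau=\tau(d,m,L_0)>0$ such that, with probability at least $1-Cn^{-18d}$, there are finite families of obstacles of levels $0,\dots,K-1$ with the following properties. Obstacles of the same type and level $k$ are more than $L_{k+1}$ apart. Every $z=(x,y)\in\mathbf B(0,4n)$ has a level $k=k(z)\in\{0,\dots,K-1\}$ such that:*

**(O1)** *Either $z$ is within $10L_k$ of an obstacle of level $k$, or $k=0$ and $|\Lambda|>\tau$ for every list of between $2$ and $m$ pairs in $(X\times Y)\cap\mathbf B(z,L_0)$ with distinct sources and distinct targets.*

**(O2)** *If $L_k\le R\le n$ and $h$ is Lipschitz and supported in $B(x,R)$, then*
$$
\Big|\sum_Xh-\int hf\Big|\le CR^{d+9/10}\operatorname{Lip}h .
$$
*The same holds for $Y,y,g$.*

The proof is in Appendix A.1.

### 3.3 The flattened tilt

**Proposition 2 (Flattening).** *Let $a_*\in C^3$ be supported in $\mathbf B(0,n/2)$, with $\|H_{a_*}\|_\infty\le\theta\le1$ and $\|\nabla H_{a_*}\|_\infty\le\theta/n$. Given the obstacles above, there is $a\in C^3$ such that:*

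**(F1)** *$a$ is supported in $\mathbf B(0,n)$, $\|H_a\|_\infty\le2\theta$, and $\|a-a_*\|_\infty\le C\theta n^{3/2}$.*

**(F2)** *$H_a=0$ within $20L_k$ of every obstacle of level $k$.*

**(F3)** *Fix $z_0=(x_0,y_0)$. For each $R\in\{n,n/2,n/4,\dots\}$ there are a matrix $M_R$, a number $\eta_R\ge0$, and a function $w_R:\mathbb R^d\to[0,C\theta]$ with $\operatorname{Lip}w_R\le CR^{-19/20}$, such that*
$$
\big|[a](x,x_0;y',y)-M_R(x-x_0)\cdot(y'-y)\big|\le R\,w_R(y)|y'-y|+\eta_RR^2
$$
*for $x\in B(x_0,R)$ and $y,y'\in B(y_0,R)$. If $\delta_R$ is the root mean square of $w_R$ on $B(y_0,R)$, then*
$$
|M_n|+\sum_R\big(|M_R-M_{R/2}|+\delta_R+\eta_R^{1/4}\big)\le C\theta^{1/4}. \tag{2}
$$

The proof is in Appendix A.2. The essential point is that (2) does not depend on the number of levels. Each modification is paid for by a decrease of $|H_a(z_0)|$, and these decreases telescope.

### 3.4 Regularity of the tilted optimum

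Let $\Gamma$ maximize $\sum_\Gamma(x\cdot y+a)$. Linear programming duality gives a *slack*
$$
S(x,y)=\Phi(x)+\Psi(y)-x\cdot y-a(x,y)\ge0\quad\text{on }X\times Y
$$
that vanishes on $\Gamma$. We call $\Gamma$ *$(R,\xi)$-aligned at $z_0$* if every point $z_0+(v,v)$ with $|v|\le R$ is within $\|\cdot\|$-distance $\xi$ of $\Gamma$.

**Lemma 1.** *Suppose that $\|H_a\|_\infty\le1/2$ and that $\Gamma$ is $(R,\xi)$-aligned at $z_0$. In coordinates centered at $z_0$, let $(x,y)\in X\times Y$ satisfy $\min(|x|,|y|)\le R-10\xi$. If $|x-y|\ge20\xi$, then $S(x,y)\ge\xi^2$. In particular, $|x-y|<20\xi$ if $(x,y)\in\Gamma$.*

*Proof.* Put $e=(y-x)/|y-x|$. One of $x+10\xi e$ and $y-10\xi e$ lies in $B(0,R)$; call it $v$. Choose $(x',y')\in\Gamma$ within $\xi$ of $(v,v)$. Both $x'-x$ and $y-y'$ have length at least $9\xi$ and make an angle at most $\arcsin(1/10)$ with $e$. Hence
$$
S(x,y)\ge[S](x,x';y,y')\ge(0.98-0.5)|x'-x||y-y'|\ge\xi^2.\qquad\square
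$$

**Proposition 3 (Alignment at all scales).** *For every $\kappa>0$ there are $\kappa_0>0$, $\theta_0\in(0,1/4]$ and $L_0$, depending only on $d,\alpha,\kappa$, with the following property. Assume (1) and the conclusions of Propositions 1 and 2, with $\theta\le\theta_0$. Suppose that the maximizer $\Gamma$ is $(6n,\kappa_0n)$-aligned at the origin. Then every $z=(x,y)\in\Gamma$ with $|x|\le n$ lies in $\mathbf B(0,2n)$, and $\Gamma$ is $(R,\kappa R)$-aligned at $z$ for all $R\in[L_{k(z)},n]$.*

The proof is in Appendices A.3 and A.4.

## 4 Cycle Stability, Consistency, and Optimality

### 4.1 $m$-cycle stability of the tilted optimum

Fix $m\ge2$ and put $\kappa=1/(100m)$. Take $\kappa_0,\theta_0,L_0$ from Proposition 3, then $\tau$ from Proposition 1, and finally
$$
\theta=\min\Big\{\theta_0,\ \frac{\kappa^2}{4m},\ \frac{\tau}{4mL_0^2}\Big\}.
$$
None of these constants depends on $N$ or $n$.

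**Theorem 1.** *On the event of Proposition 1, let $a$ be given by Proposition 2. Any maximizer of $\sum_\Gamma(x\cdot y+a)$ that is $(6n,\kappa_0n)$-aligned at the origin is $m$-cycle stable for the original quadratic cost.*

*Proof.* Take a cycle $z_1,\dots,z_q\in\Gamma$ with $2\le q\le m$. Then
$$
\Lambda+\Theta=\sum_iS(x_i,y_{i+1})\ge0,\qquad \Theta:=\sum_i\big(a(x_i,y_i)-a(x_i,y_{i+1})\big). \tag{3}
$$
If all $|x_i|>n$, then $\Theta=0$ and we are done. Otherwise, relabel cyclically so that $|x_1|\le n$. Put
$$
k=k(z_1),\qquad D=\max_i\|z_i-z_1\|,\qquad R=\min(D,n).
$$
We have $\Theta=\sum_i[a](x_i,x_1;y_i,y_{i+1})$, and (F1) implies $|a|\le2\theta n^2$. These two facts give
$$
|\Theta|\le4m\theta R^2. \tag{4}
$$

Suppose first that $D\le L_k$. In the first alternative of (O1), (F2) gives $H_a=0$ on $\mathbf B(z_1,L_k)$. Hence $\Theta=0$ and $\Lambda\ge0$. In the second alternative, $|\Lambda|>\tau$, while (3) and (4) give $\Lambda\ge-\tau$. Hence $\Lambda>0$.

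Suppose now that $D>L_k$, and center coordinates at $z_1$. By Proposition 3, $\Gamma$ is $(R,\kappa R)$-aligned there. If every $S(x_i,y_{i+1})$ were less than $\kappa^2R^2$, Lemma 1 would give, successively,
$$
|y_{i+1}-x_i|<20\kappa R,\qquad |x_{i+1}-y_{i+1}|<20\kappa R.
$$
The lemma applies at each step because all points so far lie within $40m\kappa R=0.4R$ of the origin. This contradicts $D\ge R$. The sum in (3) is therefore at least $\kappa^2R^2$, and (4) gives $\Lambda\ge0$. $\square$

### 4.2 Almost-sure inconsistency

Call a probability measure *regular* if it has a finite second moment and a density that is locally Hölder continuous outside a closed Lebesgue-null set. Examples include nondegenerate Gaussians, uniform measures on convex bodies, and the checkerboard distributions of [1].

We use the following classical facts [2], [17]. For absolutely continuous $\mu,\nu$ with finite second moments, the optimal plan $\pi_0$ is unique and is induced by $T=\nabla\varphi$ with $\varphi$ convex. At $\mu$-almost every $x_0$, the map $T$ has a symmetric positive definite derivative $P$, and the densities satisfy $f_\mu(x_0)=f_\nu(Tx_0)\det P$.

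**Theorem 2 (Inconsistency of cycle stability).** *Let $d,m\ge2$, and let $\mu,\nu$ be regular. Let $(x_i)$ and $(y_j)$ be independent i.i.d. sequences with these laws.*

**(a)** *There is $c=c(\mu,\nu,m)>0$ such that, almost surely, $G_{N,m}\ge c$ for all large $N$.*

**(b)** *There are an open set $U$ meeting $\operatorname{supp}\pi_0$ and a number $\varepsilon_0>0$ with the following property. For every $\zeta\in C_c^3(U)$ with $\|\zeta\|_{C^3}\le\varepsilon_0$, almost surely there are $\sigma_N\in\Omega_m$ such that every limit point of $N^{-1}\sum_i\delta_{(x_i,y_{\sigma_N(i)})}$ is an optimal plan for the cost $|x-y|^2-2\zeta(x,y)$.*

*Proof.* **Normalization.** Choose $x_0$ as above so that both densities are positive and $\alpha$-Hölder near $x_0$ and $Tx_0$, respectively. The change of variables
$$
x\mapsto P^{1/2}(x-x_0),\qquad y\mapsto P^{-1/2}(y-Tx_0)
$$
alters $x\cdot y$ only by functions of one variable. It therefore preserves stability and differences of costs. We may thus assume that $T(x)=x+o(|x|)$ and $f_\mu(0)=f_\nu(0)>0$.

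Fix a small $r\in(0,1)$ such that $|T(x)-x|\le\kappa_0r/4$ almost everywhere on $B(0,10r)$. Put $n=r(Nf_\mu(0))^{1/d}$. If $r$ is small enough, the samples dilated by $n/r$ satisfy (1). Let $U$ be the interior of $\mathbf B(0,r/2)$.

**Proof of (b).** For small $\varepsilon_0$, the function $a_*(z)=(n/r)^2\zeta(rz/n)$ satisfies the hypotheses of Proposition 2. Since $n^d\asymp N$, the event of Proposition 1 occurs for all large $N$ almost surely. Let $\sigma_N$ be optimal for the flattened tilt.

In undilated coordinates, (F1) shows that this tilt converges uniformly to $\zeta$. The empirical marginals converge in $W_2$. By gluing couplings, the optimal value for the cost $|x-y|^2-2\zeta$ is continuous under such convergence. Hence all limit points of our plans lie in the compact set $\mathcal O_\zeta$ of optimal plans for that cost.

It remains to check alignment. Take a finite $(\kappa_0r/2)$-net $\{v_i\}$ of $B(0,6r)$. Each open box of radius $\kappa_0r/2$ around $(v_i,v_i)$ has positive $\pi_0$-mass. The measures charging all these boxes form a weak neighborhood of $\pi_0$.

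Plans in $\mathcal O_\zeta$ have quadratic cost within $4\|\zeta\|_\infty$ of the optimum. By compactness and uniqueness, they lie in this neighborhood once $\varepsilon_0$ is small. So do our empirical plans for large $N$. After dilation they are $(6n,\kappa_0n)$-aligned, and Theorem 1 gives $\sigma_N\in\Omega_m$.

**Proof of (a).** Let $Jy=(y_2,-y_1,0,\dots,0)$. Choose an admissible $\zeta$ equal to $\varepsilon\,x\cdot Jy$ near the origin, with $\varepsilon>0$. We claim that $\pi_0\notin\mathcal O_\zeta$.

Otherwise, its support is cyclically monotone for the tilted cost. On a small ball, $(I+\varepsilon J)T$ is then cyclically monotone, and so is a gradient by Rockafellar's theorem. Thus $JT$ is also a gradient, which gives
$$
\partial_{11}\varphi+\partial_{22}\varphi=0
$$
in distributions. Both terms are nonnegative measures, so both vanish. This contradicts $T(x)=x+o(|x|)$.

By compactness, the quadratic cost on $\mathcal O_\zeta$ exceeds $W_2^2(\mu,\nu)$ by a positive constant. The empirical optimum converges to $W_2^2(\mu,\nu)$, so (a) follows from (b). $\square$

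**Corollary 1 (Consistency criterion).** *Under the hypotheses of Theorem 2, let $2\le m_N\le N$ be deterministic. Then $G_{N,m_N}\to0$ almost surely if and only if $m_N\to\infty$.*

*Proof.* Necessity follows from Theorem 2 and the nesting of the sets $\Omega_m$.

Sufficiency is an elementary cutting argument. Relabel the targets so that a given stable permutation is the identity, and let $\sigma$ be optimal. The gap is $\frac2N\sum_i x_i\cdot(y_{\sigma(i)}-y_i)$. Cycles of $\sigma$ of length at most $m$ contribute at most zero.

Cut each cycle of length $q>m$ into at most $2q/m$ arcs of at most $m$ indices. By stability, an arc from $i$ to $j$ contributes at most $x_j\cdot(y_{\sigma(j)}-y_i)$ to the sum. Averaging over rotations of the cuts gives
$$
G_{N,m}\le\frac4{mN}\sum_i(|x_i|^2+|y_i|^2).
$$
The law of large numbers completes the proof. $\square$

**Remark 1.** Every permutation in $\Omega_m$ is a fixed point of SWAP and of its owner-chain refinement with blocks of size at most $m$. From the warm starts constructed above, no number of iterations reduces the gap. The restriction $d\ge2$ is necessary, since $\Omega_2=\Omega_N$ on the line.

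### 4.3 Global optimality for planted maps in high dimension

In the accuracy benchmark of [1], the targets are exact images of Gaussian sources. There, high dimension can eliminate all nonoptimal stable permutations.

**Theorem 3 (Exactness threshold).** *Let $x_1,\dots,x_N$ be i.i.d. $\mathcal N(0,I_d)$, and let $y_i=T(x_i)$.*

**(a)** *If $T=\nabla\varphi$ with $\lambda_-I\preceq D^2\varphi\preceq\lambda_+I$ and $\lambda_->0$, then, for a universal $c>0$,*
$$
\mathbb P(\Omega_2\ne\Omega_N)\le N^3e^{-cd\lambda_-^2/\lambda_+^2}.
$$

**(b)** *Let $T$ be the identity and $\varrho_*=(3/2)^{2/5}$. Suppose that $d\to\infty$ and $N^{1/d}\to\varrho<\infty$. Then $\mathbb P(\Omega_2=\Omega_N)$ tends to $1$ if $\varrho<\varrho_*$, and to $0$ if $\varrho>\varrho_*$.*

The proof is in Appendix A.5. The threshold is determined by permutations that rotate five points.

## 5 Conclusion

For independent samples from regular densities in dimension at least two, no bounded cycle length certifies asymptotically optimal transport, whereas every diverging length does. For planted maps, pairwise stability is exact up to exponentially large samples.

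Theorem 2 concerns the worst stable permutation, and our lower bound on its gap is very small. We have not determined which stable permutation SWAP reaches from its default sliced initialization, or the true order of the gap in $m$.

## Appendix A: Complete Proofs

### A.1 Construction of the obstacles

On $B(0,10n)$, the law of each sample has density at most $C$ with respect to the Poisson process of the same intensity. Indeed, if the expected number of points outside the ball is $N'\ge N/2$, the density at a configuration of $j$ points is
$$
\mathbb P(\operatorname{Poi}(N')=N-j)\big/\mathbb P(\operatorname{Poi}(N)=N)\le C.
$$
We may therefore assume that, on this ball, $X$ and $Y$ are independent thinnings of independent Poisson processes $X^+,Y^+$ of intensity $2$ on $\mathbb R^d$.

Sites of level $k$ are points of $(L_k/\sqrt d)\mathbb Z^d$. These lattices are nested, and every point is within $L_k/2$ of a site. Put $p_k=L_k^{-100d}$. Distances between pair sites are measured by $\|\cdot\|$.

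**Pair sites.** We make the following definitions recursively.

- A pair site $(i,j)$ of level $0$ is *critical* if some list of between $2$ and $m$ pairs in $(X^+\times Y^+)\cap\mathbf B((i,j),2L_0)$, with distinct sources and distinct targets, has $|\Lambda|\le\tau$.
- A source site $i$ of level $k$ is *heavy* if $\mathbb P((i,j)\text{ critical}\mid X^+)>\sqrt{p_k}$. By translation invariance, this does not depend on $j$. Heavy target sites are defined symmetrically.
- A pair site is *bad* if it is critical and neither coordinate is heavy.
- A pair site $(i,j)$ of level $k+1$ is critical if $\mathbf B((i,j),2L_{k+1})$ contains two bad pair sites of level $k$ more than $6L_k$ apart.

Each event of level $k$ depends only on points within $3L_k$ of the relevant sites.

We claim that a pair site is critical with probability at most $p_k$. At level zero this holds for small $\tau$, because $\Lambda$ is a nonzero polynomial in the points.

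For the induction, take two pair sites more than $6L_k$ apart, say in their target coordinates. Given $X^+$, their bad events are independent and each has probability at most $\sqrt{p_k}$. Both are therefore bad with probability at most $p_k^{3/2}$. The claim follows from
$$
C(L_{k+1}/L_k)^{4d}p_k^{3/2}\le p_{k+1}.
$$

**Source and target sites.** A source site $i$ of level $k\le K$ is *bad* if one of the following holds:

- It is heavy.
- It lies in $B(0,9n)$, and some grid cube $Q$ of side $\sqrt{L_k}$ meeting $B(i,2L_k)$ satisfies $|\#(X\cap Q)-\int_Qf|>L_k^{-1/4}|Q|$.
- We have $k\ge1$, and $B(i,2L_k)$ contains two bad source sites of level $k-1$ more than $6L_{k-1}$ apart.

Define bad target sites in the same way. Each alternative has probability at most $\sqrt{p_k}$. For the first, use Markov's inequality. For the second, each cube fails with probability at most $2e^{-c\sqrt{L_k}}$. For the third, independence and induction give the bound $C(L_k/L_{k-1})^{2d}\,9p_{k-1}$.

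Consequently, except with probability $Cn^{2d}L_K^{-50d}\le Cn^{-18d}$, there is no bad site of level $K$ with coordinates in $B(0,9n)$. We work on this event.

**Obstacles.** Call a bad site of level $k<K$ *isolated* if no bad site of its type and level lies at a distance in $(6L_k,L_{k+1}]$ from it. Among the isolated sites with coordinates in $B(0,9n)$, choose for each type and level a maximal family with mutual distances greater than $6L_k$. These sites define the obstacles. Isolation gives the required separation.

Given $z$, let $k$ be the largest level up to $K$ with a bad source, target or pair site within $L_k$ of $x$, $y$ or $z$, respectively. Then $k<K$. The nearest sites of level $k+1$ are not bad, and hence their pair is not critical. The bad site of level $k$ is therefore isolated, which gives the first alternative of (O1). If there is no such level, take $k=0$. The nearest pair site is then not critical, which gives the second alternative.

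For (O2), choose $j>k$ with $L_{j-1}\le R\le L_j$, or take $j=K$ if $R>L_K$. All cubes of side $\sqrt{L_j}$ meeting $B(x,R)$ satisfy the count bound. Summing over them bounds the error by
$$
CR^d\big(RL_j^{-1/4}+L_j^{1/2}\big)\operatorname{Lip}h\le CR^{d+9/10}\operatorname{Lip}h.\qquad\square
$$

### A.2 Flattening with summable errors

**Construction.** Number the obstacle types by $\iota=0,1,2$. Stage $s=3k+\iota$ treats obstacles of level $k$ and type $\iota$. Put
$$
r_s=\ell_k^{3\iota+1}L_k,\qquad R_s=\ell_kr_s,\qquad\varepsilon_s=\ell_k^{-\gamma},
$$
where $\gamma=\gamma(d)\in(0,1/4]$ is chosen below. Both $r_{s+1}$ and the separation of these obstacles are at least $\ell_k^2R_s$. Taking $L_0$ large makes $\sum_s\varepsilon_s^{1/4}$ as small as needed.

Fix a smooth nondecreasing function $\vartheta$ with $\vartheta(t)=1$ on $[0,1]$ and $\vartheta(t)=t$ for $t\ge2$. Fix also a smooth cutoff $0\le\chi\le1$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. At stage $s$, define
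$$
b(t)=\vartheta(t/r_s)^{-\gamma}\chi(t/R_s),\qquad b_0(t)=\min\{1,(r_s/t)^\gamma\}.
$$
With constants independent of $\gamma$, we have $b\le Cb_0$, $b_0\le C(b+\varepsilon_s)$, and
$$
t^j|b^{(j)}(t)|\le C\min\{b_0(t),\ \gamma b(t)+\varepsilon_s\},\qquad j=1,2,3. \tag{5}
$$

Start with $a_{3K-1}=a_*$ and proceed downward by
$$
a_{s-1}=a_s-e_s,\qquad e_s(z)=\sum_O b(\operatorname{dist}(z,O))\,[a_s](x,x_c;y,y_c).
$$
The sum runs over the obstacles of stage $s$, and $(x_c,y_c)\in O$ is a base point. For a slab, choose its free coordinate on the sphere of radius $n$. The summands have disjoint supports. Set $a=a_{-1}$, and abbreviate $H_s=H_{a_s}$.

Changing the base point within a slab adds a function of one variable. When estimating mixed differences or mixed derivatives, we may therefore choose any convenient base point.

**Proof of (F1) and (F2).** Fix $z$ at distance $t\le R_s$ from an obstacle, and take its nearest point as base point. Let $h$ bound $|H_s|$ within distance $R_s$ of $z$. The function $u=[a_s](x,x_c;y,y_c)$ satisfies, at $z$,
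$$
|u|\le ht^2,\qquad|\nabla u|\le Cht,\qquad|\nabla^2u|\le C(h+t\|\nabla H_s\|_\infty),\qquad H_u=H_s.
$$
The product rule and (5) give
$$
|H_{e_s}(z)-b(t)H_s(z)|\le C_0(\gamma b(t)+\varepsilon_s)h, \tag{6}
$$
$$
|\nabla H_{e_s}(z)|\le Cb_0(t)\Big(\frac h{\max(t,r_s)}+\|\nabla H_s\|_\infty\Big). \tag{7}
$$
Choose $\gamma$ with $C_0\gamma\le1/2$. Then $\|H_{s-1}\|_\infty\le(1+C_0\varepsilon_s)\|H_s\|_\infty$, so all these norms are at most $2\theta$. Since $r_s/r_{s+1}$ is small and $r_{3K}\le n$, downward induction in (7) gives
$$
\|\nabla H_s\|_\infty\le C\theta/r_{s+1}\le\theta\varepsilon_s/(20R_s). \tag{8}
$$

Stage $s$ enlarges the radius of the supporting box by at most $R_s$, and $|e_s|\le C\theta nR_s$. Since $\sum_sR_s\le\sqrt n$, this proves (F1).

After stage $s$, the mixed derivative vanishes within $r_s$ of its obstacles. By (6), a later stage $s'$ shrinks this region by at most $R_{s'}$. Since $\sum_{s'<s}R_{s'}\le r_s/2$ and $r_s/2\ge20L_k$, we obtain (F2).

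**The telescoping estimate.** Fix $z_0$. Call stage $s$ *near* if its nearest obstacle is at distance $t_s\le3R_s$ from $z_0$. For a near stage, put
$$
\rho_s=\max(t_s,r_s),\qquad h_s=|H_s(z_0)|+\theta\varepsilon_s,\qquad\lambda_s=b_0(t_s)h_s.
$$
By (8), $h_s$ bounds $|H_s|$ on $\mathbf B(z_0,10R_s)$. Thus (6) gives
$$
|H_{s-1}(z_0)|\le\big(1-\tfrac12b(t_s)\big)|H_s(z_0)|+C\theta\varepsilon_s,
$$
and hence
$$
\lambda_s\le C\big(|H_s(z_0)|-|H_{s-1}(z_0)|\big)+C'\theta\varepsilon_s.
$$
The other stages leave the mixed derivative at $z_0$ unchanged. Summing yields
$$
\sum_{s\text{ near}}\lambda_s\le C\theta. \tag{9}
$$

**Proof of (F3).** We add the contributions of the terms in $a=a_*-\sum_se_s$. The function $a_*$ contributes the matrix $H_{a_*}(z_0)$ and the constant weight $C\theta R/n$. A stage that is not near contributes nothing for $R\le R_s$. Three cases remain.

*Case 1: a near stage with $R\le\rho_s/4$.* By (7) and (8), $|\nabla H_{e_s}|\le C\lambda_s/\rho_s$ on $\mathbf B(z_0,R)$. The stage contributes the matrix $-H_{e_s}(z_0)$, of norm at most $C\lambda_s$, and the constant weight $C\lambda_sR/\rho_s$.

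*Case 2: a near stage with $\rho_s/4<R\le R_s$.* We use the zero matrix. Only one obstacle is involved, and the box lies within $6R$ of it. For a point or a source slab,
$$
|\nabla_ye_s|\le Ch_s\sup_{t\le6R}tb_0(t)\le Ch_sRb_0(R),
$$
which gives the constant weight $Ch_sb_0(R)$.

For a target slab, take $(x_0,y_c)$ as base point. Then $|\nabla_ye_s|\le Ch_sR\,b_0(|y-y_c|)$. The average of $b_0(|\cdot-y_c|)$ on any segment starting at $y$ is at most $Cb_0(|y-y_c|)$, because
$$
\frac1L\int_0^L|D-t|^{-\gamma}dt\le CD^{-\gamma}\qquad(D,L>0).
$$
We may therefore use the weight $Ch_sb_0(|y-y_c|)$. Its Lipschitz constant is at most $C/r_s\le CR^{-19/20}$.

For all three types, the root mean square of the weight is at most $Ch_s(r_s/R)^\gamma=C\lambda_s(\rho_s/R)^\gamma$. At a given $R$, at most one stage falls in this case.

*Case 3: $R>R_s$.* Globally, $|\nabla_ye_s|\le C\theta\varepsilon_sR_s$ for points and source slabs. The same bound holds for $|\nabla_xe_s|$ for target slabs. The stage contributes only the amount $C\theta\varepsilon_sR_s/R$ to $\eta_R$.

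For each stage, the sums over $R$ are geometric, and its matrix contribution changes at most once. The left side of (2) is therefore at most
$$
C\theta+C\sum_{s\text{ near}}\lambda_s+C\sum_s(\theta\varepsilon_s)^{1/4}\le C\theta^{1/4}.
$$
Estimate (9) also gives $w_R\le C\theta$. $\square$

### A.3 Harmonic approximation

Here $B_r=B(0,r)$.

**Lemma 2.** *There are a dyadic $t\in(0,1/100)$ and constants $\eta_0,C>0$, depending only on $d$, with the following property. Let $\Gamma$ be a matching of finite sets $X,Y$. Let $\omega>0$, $0<\eta\le\eta_0$, $u:Y\to\mathbb R$ and $w:Y\to[0,1]$ satisfy:*

1. *$|\omega\sum_Xh-\int h|\le\eta\operatorname{Lip}h$ for Lipschitz $h$ supported in $B_6$, and likewise for $Y$.*
2. *Every matched pair with an endpoint in $B_5$ has $|x-y|\le1$.*
3. *For $(x,y)\in\Gamma$ and $y,y'\in Y\cap B_5$,*
$$
u(y')\le u(y)+(y-x)\cdot(y'-y)+\tfrac12|y'-y|^2+w(y)|y'-y|+\eta. \tag{10}
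$$

*Put $e^2=\omega\sum_{Y\cap B_5}u^2$, $\delta^2=\omega\sum_{Y\cap B_5}w^2$ and $E=e+\delta+\eta^{1/4}$, and assume $e\le1$. Then $\Gamma$ is $(2,o(1))$-aligned at the origin, uniformly as $E\to0$. Moreover, some harmonic polynomial $Q$ of degree at most two, with coefficients bounded by $CE$, satisfies*
$$
\Big(\omega t^{-d-4}\sum_{Y\cap B_{6t}}(u-Q)^2\Big)^{1/2}\le\frac e8+C(e^2+\delta+\eta^{1/4}). \tag{11}
$$

*Proof.* For $y'\in B_5$, let $\bar u(y')$ be the minimum of the right side of (10), without $\eta$, over matched pairs with $y\in B_5$. Then $\bar u$ is $12$-Lipschitz, and $u-\eta\le\bar u\le u$ on $Y\cap B_5$. It satisfies (10) for every $y'\in B_5$. Hypothesis 1 and $e\le1$ imply $|\bar u|\le C$.

Testing hypothesis 1 with cutoffs times $\bar u^2$, first on $Y$ and then on $X$, gives
$$
\int_{B_{9/2}}\bar u^2+\omega\sum_{X\cap B_4}\bar u^2+\omega\sum_{Y\cap B_4}\bar u^2\le C(e^2+\eta). \tag{12}
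$$
Write $\langle F\rangle=\omega\sum_\Gamma F$.

*Step 1: energy.* For matched pairs in $B_4\times B_4$, taking $y'=x$ in (10) gives
$$
\tfrac14|x-y|^2\le\bar u(y)-\bar u(x)+w(y)^2+\eta. \tag{13}
$$
Let $\chi$ be a cutoff supported in $B_3$ and equal to $1$ on $B_{5/2}$. By hypothesis 1, $\langle\chi^2\bar u(y)-\chi^2\bar u(x)\rangle=O(\eta)$. Multiplying (13) by $\chi(y)^2$ and summing therefore gives
$$
\langle\chi(y)^2|x-y|^2\rangle\le C(\delta^2+\eta)+C\big\langle\mathbf 1_{B_4\times B_4}|\bar u(x)|\big(\chi(y)|x-y|+|x-y|^2\big)\big\rangle .
$$
Absorb the first term in the last bracket by Young's inequality. Bound the second using (13) and $|\bar u|\le C$. With (12), this yields
$$
\langle\mathbf 1_{y\in B_{5/2}}|x-y|^2\rangle\le CE^2. \tag{14}
$$
By hypothesis 1, each ball of radius $\xi$ in $B_{5/2}$ has target mass at least $c\xi^d-C\eta/\xi$. Together with (14), this proves the alignment claim.

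*Step 2: translations.* Let $|h|\le\eta^{1/4}$ and take $y'=y+h$ in (10). Square the positive part of $\bar u(y+h)-\bar u(y)$, sum against a cutoff, and use hypothesis 1 and (14). This gives
$$
\int_{B_{9/4}}(\bar u(y+h)-\bar u(y))_+^2\,dy\le C\eta^{1/2}E^2.
$$
Using $-h$ controls the negative part on $B_2$. Longer translations can be split into such steps. Thus the mollification $\bar u_s$ at scale $s\le1/4$ satisfies
$$
\|\bar u-\bar u_s\|_{L^2(B_1)}\le C(s+\eta^{1/4})E. \tag{15}
$$

*Step 3: the equation.* Let $\chi\ge0$ be smooth and supported in $B_{5/2}$. Sum (10) against $\chi(y)$, with $y'=y\pm h$ and $|h|=\sqrt\eta$. Replace the sums involving $\bar u$ by integrals, and transfer the translation to $\chi$. Dividing by $|h|$ gives
$$
\Big|\int\bar u\nabla\chi+\langle\chi(y)(y-x)\rangle\Big|\le C_\chi(\delta+\sqrt\eta).
$$
By linearity this also holds for signed test functions supported in $B_2$.

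Apply it to the partial derivatives of a smooth $\phi$ supported in $B_{5/4}$. By Taylor's formula, (14) and hypothesis 1,
$$
\langle\nabla\phi(y)\cdot(y-x)\rangle=\langle\phi(y)-\phi(x)\rangle+O_\phi(E^2)=O_\phi(E^2).
$$
With $E'=e^2+\delta+\eta^{1/4}$, we obtain $|\int\bar u\Delta\phi|\le C_\phi E'$. The constant depends only on $d$ and finitely many derivatives of $\phi$. In particular, $|\Delta\bar u_s|\le C_sE'$ on $B_1$.

*Step 4: approximation.* Let $v$ be harmonic in $B_1$ with the boundary values of $\bar u_s$. Then $|v-\bar u_s|\le C_sE'$ and $\|v\|_{L^2(B_1)}\le Ce+C_sE'$. Let $Q$ be its quadratic Taylor polynomial at the origin. Interior estimates and (15) give
$$
t^{-2-d/2}\|\bar u-Q\|_{L^2(B_{7t})}\le C\big(t+st^{-2-d/2}\big)e+C_{s,t}E'.
$$
Choose $t$ and then $s$ so that the coefficient of $e$ is at most $1/8$. Hypothesis 1 converts the integral into the sum in (11), with an additional error $C_t\sqrt\eta$. $\square$

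### A.4 Alignment at all scales

Fix $z_0=(x_0,y_0)\in\Gamma$ with $|x_0|\le n$. Lemma 1 gives $|x_0-y_0|<20\kappa_0n$. Hence $z_0\in\mathbf B(0,2n)$, and $\Gamma$ is $(5n,21\kappa_0n)$-aligned at $z_0$.

Put $f_0=f(x_0)$ and $g_0=g(y_0)$, translate $z_0$ to the origin, and define $\psi(y)=S(0,y)$. Nonnegativity of the slack gives
$$
\psi(y')-\psi(y)\ge x\cdot(y'-y)+[a](x,0;y',y),\qquad(x,y)\in\Gamma,\ y'\in Y. \tag{16}
$$
Throughout this proof, $o(1)$ tends to zero uniformly as $\kappa_0,\theta\to0$ and $L_0\to\infty$.

**Coordinates.** Let $\rho_j=t^jn/8$, and consider the indices with $8\rho_j\ge L_{k(z_0)}$. Put $A_j=I+M_{8\rho_j}$. We construct polynomials
$$
q_j(y)=\tfrac12y\cdot P_jy+p_j\cdot y+c_j,\qquad f_0\det P_j=g_0\det A_j,
$$
with $P_j$ symmetric. At step $j$, use
$$
\hat x=\frac{P_j^{-1/2}(A_jx-p_j)}{\rho_j},\qquad \hat y=\frac{P_j^{1/2}y}{\rho_j},\qquad u(\hat y)=\frac{q_j(y)-\psi(y)}{\rho_j^2},\qquad\omega=\frac{\det P_j^{1/2}}{g_0\rho_j^d}.
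$$
Let $e_j$ be the corresponding quantity $e$ in Lemma 2. We maintain inductively that $e_j$, $|P_j-I|$ and $|p_j|/\rho_j$ are below a small constant depending on $d$ and $\alpha$, and that hypothesis 2 holds.

Under these assumptions, $B_6$ in either new coordinate corresponds to a subset of $B(0,7\rho_j)$. The determinant condition normalizes both $f_0$ and $g_0$ to one. Thus (1) and (O2) give hypothesis 1, while (16) and (F3) give hypothesis 3, with
$$
w=9w_{8\rho_j},\qquad\eta=C\big(\rho_j^{-1/10}+\kappa_0(\rho_j/n)^\alpha+\eta_{8\rho_j}\big).
$$
Applying (O2) to a cutoff times $w^2$ gives $\delta\le C(\delta_{8\rho_j}+\rho_j^{-1/40})$. By (2), the errors $\Delta_j=\delta+\eta^{1/4}+|A_{j+1}-A_j|$ therefore satisfy
$$
\sum_j\Delta_j=o(1). \tag{17}
$$

**Initial step.** Take $p_0=0$ and $c_0=0$, and let $P_0$ be the positive scalar matrix satisfying the determinant condition. Then $P_0=I+o(1)$. By Lemma 1, matched pairs with an endpoint in $B(0,2n)$ have length at most $C\kappa_0n$. This gives hypothesis 2.

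For $v(y)=\psi(y)-|y|^2/2$ and targets in $B(0,2n)$, inequality (16), used in both directions, gives
$$
|v(y')-v(y)|\le\tfrac12|y'-y|^2+C(\kappa_0+\theta)n|y'-y|.
$$
By alignment, every target in $B(0,n)$ can be joined to $0$ through $O(1/\kappa_0)$ targets, with steps of length $O(\kappa_0n)$. Hence $|v|\le C(\kappa_0+\theta)n^2$ there, and $e_0=o(1)$.

**Inductive step.** Apply Lemma 2 and subtract $\rho_j^2Q(\hat y)$ from $q_j$. Since $Q$ is harmonic, the determinant of the Hessian changes by a factor $1+O(e_j^2+\Delta_j)$. Multiply the quadratic part by a scalar $1+O(e_j^2+\Delta_j)$ to obtain the determinant condition for $A_{j+1}$. This defines $q_{j+1}$.

The new target ball $B_5$ lies within the old $B_{6t}$. So (11) gives
$$
e_{j+1}\le\tfrac12e_j+C\Delta_j,\qquad|P_{j+1}-P_j|+\frac{|p_{j+1}-p_j|}{\rho_j}\le C(e_j+\Delta_j).
$$
By (17), the sum of the $e_j$ so far is $o(1)$, and so is $|P_{j+1}-I|$.

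The alignment conclusion of Lemma 2 shows that $\Gamma$ is $(2\rho_j,o(1)\rho_j)$-aligned at $(p_j,0)$. Since $(0,0)\in\Gamma$, Lemma 1 forces $|p_j|=o(1)\rho_j$. Therefore
$$
\Gamma\text{ is }(2\rho_j,o(1)\rho_j)\text{-aligned at }0. \tag{18}
$$
By Lemma 1 again, matched pairs with an endpoint in $B(0,\rho_j)$ have length $o(1)\rho_j$. Since $t$ is fixed, both $|p_{j+1}|=o(1)\rho_{j+1}$ and hypothesis 2 hold at the next step. This closes the induction.

Finally, (18) gives $(R,\kappa R)$-alignment for $L_{k(z_0)}\le R\le\rho_0$ once its error is at most $\kappa t\rho_j$. The initial alignment covers $\rho_0\le R\le n$. This proves Proposition 3. $\square$

### A.5 The exactness threshold

In both parts of Theorem 3, the identity is almost surely the unique optimal permutation.

**Part (a).** Suppose that $\sigma\in\Omega_2$, $j=\sigma(i)\ne i$ and $k=\sigma(j)$. Stability requires
$$
F=(x_i-x_j)\cdot(Tx_j-Tx_k)\ge0.
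$$
Strong monotonicity excludes $k=i$, so the three indices are distinct. For a fixed distinct triple,
$$
\mathbb EF=-\mathbb E\operatorname{div}T\le-\lambda_-d,\qquad|\nabla F|\le C\lambda_+(|x_i|+|x_j|+|x_k|),
$$
with $C$ universal. The Maurey–Pisier inequality [18] states that $\mathbb Ee^{s(F-\mathbb EF)}\le\mathbb Ee^{\pi^2s^2|\nabla F|^2/8}$. The right side is at most $e^{Cs^2\lambda_+^2d}$ for $0\le s\le c/\lambda_+$. Take $s=c\lambda_-/\lambda_+^2$, apply Markov's inequality, and sum over triples.

**Part (b), below the threshold.** A nontrivial cycle $x_1,\dots,x_q$ of a stable permutation satisfies
$$
F_q=\sum_{i\bmod q}(x_i-x_{i+1})\cdot(x_{i+1}-x_{i+2})\ge0.
$$
This quadratic form has eigenvalues $2c_j(1-c_j)$, where $c_j=\cos(2\pi j/q)$. For $q\le4$ it is almost surely negative. In general,
$$
\mathbb P(F_q\ge0)\le\mathbb Ee^{F_q/2}=D_q^{-d/2},\qquad D_q=\prod_{j=0}^{q-1}(1-2c_j+2c_j^2).
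$$
Direct calculation gives $D_5=81/16=\varrho_*^{10}$.

Let $w+w^{-1}=1+\mathrm i$ with $|w|<1$. Then $|w|+|w|^{-1}=\sqrt{1/2}+\sqrt{5/2}$, so $|w|<0.59$. The identity $\prod_j(w+w^{-1}-2c_j)=w^{-q}(1-w^q)^2$ gives
$$
D_q=(2|w|^2)^{-q}|1-w^q|^4.
$$
For $q\ge6$, it follows that $D_q^{1/q}>1.39>\varrho_*^2$. Hence
$$
\mathbb P(\Omega_2\ne\Omega_N)\le\sum_{q\ge5}(N\varrho_*^{-d})^q\longrightarrow0\qquad\text{if }\varrho<\varrho_*.
$$

**Part (b), above the threshold.** Let $V$ be the circulant matrix with first row $(1,\frac13,-\frac13,-\frac13,\frac13)$. Its smallest principal minors of orders $1,\dots,5$ are
$$
1,\quad\tfrac89,\quad\tfrac{16}{27},\quad\tfrac{32}{81},\quad\tfrac{16}{81}.
$$
Thus $\varrho_*^{2|I|}\det V_I\ge1$ for every nonempty index set $I$.

Put $s=(\varrho_*/\varrho)^2<1$ and $W=sV+(1-s)\mathbf 1\mathbf 1^{\mathsf T}$. Since $\mathbf 1^{\mathsf T}V_I^{-1}\mathbf 1\ge1$, the determinant lemma gives $\det W_I\ge s^{|I|-1}\det V_I$. Therefore
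$$
\varrho^{2|I|}\det W_I>1. \tag{19}
$$
Increase the cyclically adjacent entries slightly, preserving (19). The first row is now $(1,w_1,w_2,w_2,w_1)$, with
$$
2w_1>1+w_2,\qquad w_1>w_2,\qquad\frac{1-w_1}{1+w_1}\le\frac s2 .
$$

Call a five-tuple *good* if its Gram matrix divided by $d$ is within a small fixed $\varepsilon$ of $W$. The first two inequalities show that its cyclic shift has no decreasing pair within the tuple.

Let $Z$ count good tuples with one point from each of five disjoint groups of size $\lfloor N/5\rfloor$. Compare the standard Gaussian law with $\mathcal N(0,W)^{\otimes d}$, under which a tuple is good with probability tending to one. Since $W$ has unit diagonal, the likelihood ratio for the points indexed by $I$ is $(\det W_I)^{d/2}e^{O(\varepsilon d)}$ on good tuples.

A tuple is therefore good with probability $(\det W)^{d/2}e^{O(\varepsilon d)}$. Given its points indexed by $I$, the conditional probability is at most $(\det W/\det W_I)^{d/2}e^{O(\varepsilon d)}$. By (19), for small $\varepsilon$,
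$$
\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le C\sum_{I\ne\emptyset}N^{-|I|}(\det W_I)^{-d/2}e^{O(\varepsilon d)}\longrightarrow0.
$$

An outside fixed point forms a decreasing pair with $x_i\mapsto x_{i+1}$ only if it lies in the ball with diameter $[x_i,x_{i+1}]$. A ball $B(c,r)$ with $r<|c|$ has Gaussian measure at most $(r/|c|)^d$. To see this, evaluate $\mathbb Ee^{\lambda(r^2-|x-c|^2)}$ at $1+2\lambda=|c|^2/r^2$.

A good tuple is thus spoiled by an outside point with probability at most $5N(s/2+O(\varepsilon))^{d/2}$. This tends to zero because $\varrho^2s/2=\varrho_*^2/2<1$. With probability tending to one, some good tuple is not spoiled. Its cyclic shift, with all other points fixed, belongs to $\Omega_2\setminus\Omega_N$. $\square$

## References

[1] X. Jiang, Z. Liu, L. Qiu, and S. Yu, "SWAP: A scalable, warm-startable, anytime permutation solver for optimal transport," arXiv:2609.28035, 2026.

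[2] C. Villani, *Topics in Optimal Transportation*. AMS, 2003.

[3] G. Puccetti, "An algorithm to approximate the optimal expected inner product of two vectors with given marginals," *J. Math. Anal. Appl.*, vol. 451, 2017.

[4] M. Sadr and H. Gorji, "Collision-based dynamics for multi-marginal optimal transport," arXiv preprint, 2024.

[5] E. Asplund, "A monotone convergence theorem for sequences of nonlinear mappings," *Proc. Sympos. Pure Math.*, vol. 18, 1970.

[6] A. Chambolle and J. Hertrich, "Limit points of reflow with minibatch optimal transport," arXiv:2608.07042, 2026.

[7] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, 1984.

[8] M. Goldman and F. Otto, "A variational proof of partial regularity for optimal transportation maps," *Ann. Sci. Éc. Norm. Supér.*, vol. 53, 2020.

[9] M. Goldman, M. Huesmann, and F. Otto, "Quantitative linearization results for the Monge–Ampère equation," *Comm. Pure Appl. Math.*, vol. 74, 2021.

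[10] F. Otto, M. Prod'homme, and T. Ried, "Variational approach to regularity of optimal transport maps: General cost functions," *Ann. PDE*, vol. 7, 2021.

[11] L. Ambrosio, F. Glaudo, and D. Trevisan, "On the optimal map in the 2-dimensional random matching problem," arXiv:1903.12153, 2019.

[12] M. Huesmann, F. Mattesini, and F. Otto, "There is no stationary cyclically monotone Poisson matching in 2d," arXiv:2109.13590, 2021.

[13] M. D'Achille, F. Mattesini, and D. Trevisan, "Concentration for random Euclidean combinatorial optimization," arXiv:2602.21851, 2026.

[14] P. Gács, "Reliable computation with cellular automata," *J. Comput. System Sci.*, vol. 32, 1986.

[15] R. Basu and A. Sly, "Lipschitz embeddings of random sequences," *Probab. Theory Related Fields*, vol. 159, 2014.

[16] D. Kunisky and J. Niles-Weed, "Strong recovery of geometric planted matchings," in *Proc. SODA*, 2022.

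[17] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

[18] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.*, vol. 1206, 1986.
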